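# The Rate of Separable Matrices at Low Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary matrix is $d$-separable if different sets of exactly $d$ columns have different Boolean sums. We determine the leading term of the largest rate of such matrices as the column density $p$ tends to zero. For every fixed $d\ge3$ other than $d=4$, it is $h(p)/\lceil d/2\rceil$, where $h$ is the binary entropy. For the same $d$, this settles the large-alphabet rate of separable codes, previously known to lie between $2/(d+1)$ and $2/d$. For even $d\ge6$ the answer exceeds the random coding bound. It is attained by list-decoding separable matrices with list size at most $d+2$. They can be made decodable in time linear in the number of tests, and they identify any set of at most $d$ defectives if the parity of its size is known. The case $d=4$ and the rate without a restriction on the density remain open.

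## I. Introduction

In non-adaptive group testing, $n$ items are distributed among $t$ pools in advance, and each pool reports whether it contains a defective item. In the combinatorial model, the reports must determine the defective set without error.

Three questions arise for a fixed number $d$ of defectives. How many items can $t$ tests handle? How much does it help to know that there are exactly $d$ defectives rather than at most $d$? Does fast decoding require more tests? These questions are usually studied by comparing random coding lower bounds with one another. For $d\ge3$, $d\ne4$, we answer them with asymptotically matching upper and lower bounds when each item takes part in a small fraction of the tests.

### A. Related works

Disjunctive matrices (DM) and separable matrices (SM) go back to Kautz and Singleton [1]. We write $d$-SM when the number of defectives is exactly $d$, and $\bar d$-SM when it is at most $d$. The former were studied by Hwang and Sós [2]. Chen and Hwang [3] showed that at most one extra row turns a $2s$-SM into an $s$-DM.

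Vorobyev [4] and Fan et al. [5] introduced separable matrices in which an outcome covers few columns, now called list-decoding separable matrices (LDSM). Our starting point is the paper of Goshkoder, Polyanskii and Vorobyev [6]. Using random columns of density $p$, they obtain lower bounds for SM and for LDSM with list size $n^{1/d}$. For small $d\ge3$ the two optimized bounds coincide. This suggests, but does not prove, that short lists cost nothing.

Low-density matrices arise from $q$-ary codes by replacing each symbol with a unit vector. As $q\to\infty$, the rate of such codes tends to $1/d$ for $d$-DM. For $\bar d$-SM it tends to $2/3$ if $d=2$ and to $1/(d-1)$ if $d\ge3$; see [7], [8]. For exactly $d$ defectives, D'yachkov, Polyanskii, Shchukin and Vorobyev [8] stated the problem as open. They proved the lower bound $2/(d+1)$ by random coding with expurgation, and the upper bound $2/d$. We know of no later improvement of either bound for $d\ge3$.

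For fixed column weight $w$, the case $d=2$ was treated by Frankl and Füredi [9]. The largest $\bar d$-SM is known asymptotically for most pairs $(d,w)$ [10], [11]. The closest precursor of our construction is due to Füredi and Ruszinkó [12], who obtained $t^{2-o(1)}$ columns for $w=d\ge4$. For even $d\ge 6$, this is the case $w=d$ of Corollary 1(iii) below.

We use several known ideas.

- Fixing a Gram matrix extends the sphere argument of Behrend [13], on which the Ruzsa–Szemerédi construction [14] rests. Higher-dimensional versions appear in Alon and Shapira [15] and, with prescribed inner products, in Gowers and Janzer [16].
- The dimension count in Lemma 1 is standard for generic configurations of subspaces; compare [17].
- We pass to long codes by the method of Alon, Edmonds and Luby [18]. It was used in [19] to transfer properties of several codewords from a short code to a long one.

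### B. Our contribution

Let $d\ge3$, $d\ne4$, be fixed, and put $s=\lceil d/2\rceil$.

- The largest rate of $d$-SM of density $p$ is $(1/s+o(1))h(p)$ as $p\to0$. The rate of $q$-ary $d$-separable codes tends to $1/s$ as $q\to\infty$. For odd $d$, the missing piece was a short upper bound. For even $d$, it was a construction better than random coding, and this is the main part of the paper.
- The same leading term is attained with list size $d+1$ for odd $d$ and $d+2$ for even $d$, and with no smaller list. It is also attained with decoding time $O(t)=O(\log n)$.
- The same matrices identify up to $d$ defectives once the parity of their number is known. Without this bit, the coefficient of $h(p)$ is at most $1/(d-1)$.

In particular, for $s\ge3$, finding exactly $2s$ defectives at low density is asymptotically no more expensive than building an $s$-DM. This is a converse to the theorem of Chen and Hwang.

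The results need $p$ to be very small in terms of $d$. They do not improve the numerical bounds in [6], which are maximized over $p$.

**Table I.** Rates of $q$-ary codes as $q\to\infty$.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $d$-DM, exact (see [8]) | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |
| $\bar d$-SM, exact [7] | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 |
| $d$-SM, lower bound [8] | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | 2/9 |
| $d$-SM, upper bound [8] | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| $d$-SM and $(d,d+2)$-LDSM, exact (this paper) | **1/2** | open | **1/3** | **1/3** | **1/4** | **1/4** |

### C. Applications

In the multiple-access channel without intensity information, each active user sends one of $q$ frequencies, and the receiver sees the set of frequencies in use [8]. A $q$-ary $d$-separable code is a common codebook from which exactly $d$ users can be identified without error. For $d\ge3$, $d\ne4$, our results give its best rate for large $q$.

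The weight restriction also models samples that can be divided only $w$ times. For the same $d$ and a fixed multiple $w$ of $s$, the least number of tests for exactly $d$ defectives is $n^{s/w+o(1)}$.

### D. Paper organization

Section II contains the definitions. Section III states the results for exactly $d$ defectives, and Section IV those for at most $d$ defectives. Section V discusses what remains open. The construction is in Appendix A, and the remaining proofs are in Appendix B.

## II. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $h(p)=-p\log_2p-(1-p)\log_2(1-p)$. The *Boolean sum* of binary vectors is their coordinatewise OR. One binary vector *covers* another if its support contains the support of the other. Rows of a $t\times n$ matrix are tests and columns are items. The *outcome* is the Boolean sum of the defective columns.

### A. Combinatorial group testing

**Definition 1.** A matrix is a *$d$-SM* (a *$\bar d$-SM*) if different sets of exactly $d$ (at most $d$) columns have different Boolean sums. It is a *$d$-DM* if no Boolean sum of $d$ columns covers another column.

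**Definition 2.** A *$(d,L)$-LDSM* is a $d$-SM in which the Boolean sum of any $d$ columns covers at most $L$ columns, these $d$ included.

A $(d,d)$-LDSM is thus a $d$-DM. An LDSM is decoded by listing the covered columns and searching among them, in time $O(tn+tL^d)$. For comparison we recall two classical facts.

**Proposition 1** ([1], [20]). *A $\bar d$-SM is a $(d-1)$-DM. A $d$-DM with $t$ rows and $n>d$ columns of weight $w$ satisfies $n\le\binom{t}{\lceil w/d\rceil}$.*

Let $N_{\rm SM}(t,d;w)$ be the largest number of columns in a $d$-SM with $t$ rows and all columns of weight $w$. The *largest rate at density $p$* is
$$R_{\rm SM}(d;p)=\limsup_{t\to\infty}\frac1t\log_2N_{\rm SM}(t,d;\lfloor pt\rfloor).$$
The rate $R_{\rm LDSM}(d,L;p)$ is defined in the same way.

### B. Codes over large alphabets

A set $D$ of $q$-ary words *covers* a word $a$ if, in every position, $a$ agrees with some word of $D$.

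The *matrix of a code* $\mathcal C\subseteq[q]^w$ has one column for each codeword, obtained by replacing every symbol with the corresponding unit vector of length $q$. It has $qw$ rows and column weight $w$, and the two notions of covering agree.

The code is *$d$-separable* if its matrix is a $d$-SM. We denote by $R^{(q)}_{\rm SM}(d)$ the upper limit, as $w\to\infty$, of the largest value of $\frac1w\log_q|\mathcal C|$ for such codes.

## III. Results for $d$-SM and $(d,L)$-LDSM

Put $L_d=d+1$ for odd $d$ and $L_d=d+2$ for even $d$.

**Theorem 1.** *Let $d\ge3$, $d\neq4$, $s=\lceil d/2\rceil$ and $\varepsilon>0$. There is $q_0=q_0(d,\varepsilon)$ such that, for all $q\ge q_0$ and all $w\ge1$, there is a code $\mathcal C\subseteq[q]^w$ with*
$$|\mathcal C|\ge q^{(1/s-\varepsilon)w}$$
*whose matrix is a $(d,L_d)$-LDSM.*

**Idea of the proof.** Let $d=2s$. Random coding fails because of two words that are both covered, outside the positions where they agree, by $2s-1$ other words.

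We take words whose symbols are integer vectors, all with the same Gram matrix. The difference of two words spans a space of some dimension $\rho$. If a third word agrees with the first on a set $J$ and with the second on a set $K$, then the ranks of this space on $J$ and on $K$ add up to at most $\rho$. In a generic linear code of rate below $1/s$, covering one word requires total rank at least $s\rho$. Two words therefore require $2s$ others.

We then describe the case of equality, which excludes the remaining bad configurations. An expander carries the argument over to every length. The proof is in Appendix A.

**Theorem 2.** *Let $d\ge3$ and $s=\lceil d/2\rceil$. Consider a $d$-SM with $t$ rows and $n\ge d+2$ columns of weight $w$.*

*(i) We have $n\le\binom{t}{\lceil w/s\rceil}$.*

*(ii) If $d$ is even, $w\ge3$, and the matrix is a $(d,d+1)$-LDSM, then $n\le\binom{t}{2\lceil w/(d+1)\rceil+1}$.*

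The proof, in Appendix B, adapts the own-subset method of [20]. The two theorems combine as follows.

**Corollary 1.** *Fix $d\ge3$, $d\ne4$, and let $s=\lceil d/2\rceil$.*

*(i) For every $L\ge L_d$, and hence also for $L=n^{1/d}$,*
$$\lim_{p\to0}\frac{R_{\rm SM}(d;p)}{h(p)}=\lim_{p\to0}\frac{R_{\rm LDSM}(d,L;p)}{h(p)}=\frac1s .$$

*(ii) $\lim_{q\to\infty}R^{(q)}_{\rm SM}(d)=1/s$.*

*(iii) For fixed $w$ and $t\to\infty$, we have $t^{w/s-o(1)}\le N_{\rm SM}(t,d;w)=O(t^{\lceil w/s\rceil})$.*

**Remark 1.** The list size $L_d$ cannot be reduced in (i). Proposition 1 gives $R_{\rm LDSM}(d,d;p)\le h(p/d)$. For even $d$, Theorem 2(ii) gives $R_{\rm LDSM}(d,d+1;p)\le h(2p/(d+1))$. As $p\to0$, the coefficients of $h(p)$ in these bounds are $1/d$ and $2/(d+1)$. Each is less than $1/s$.

## IV. Results for at most $d$ defectives

By Proposition 1, a $\bar d$-SM of density $p$ has rate at most $(1/(d-1)+o(1))h(p)$. For $d\ge5$ this is less than the rate in Corollary 1, by a factor that tends to $2$ as $d$ grows. The whole loss comes from pairs of sets that differ in a single item.

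**Theorem 3.** *Under the assumptions of Theorem 1, the code can be chosen so that its matrix has the following stronger properties.*

*(i) If two sets $D_1,D_2$ of at most $d$ columns have the same Boolean sum, then $|D_1\triangle D_2|\le1$.*

*(ii) The Boolean sum of at most $d$ columns covers at most $L_d$ columns.*

Hence the outcome and the parity of the number of defectives determine the defective set. Any matrix with this last property is a $d$-SM, so the coefficient $1/s$ is optimal for this problem too.

The list in (ii) can be found without scanning the columns. In the next statement, items are identified with their columns, and the decoder has access to tables of size $O(t)$ describing the code.

**Theorem 4.** *Let $d$, $s$, $\varepsilon$ be as in Theorem 1, and fix a sufficiently large $q$. For infinitely many $w$, there is a code satisfying Theorems 1 and 3 for which the columns covered by the outcome of at most $d$ defectives can be listed in $O(t)$ operations, where $t=qw$. The implied constant depends on $d$, $\varepsilon$ and $q$.*

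**Idea of the proof.** Our construction accepts any outer code with rate close to one and positive relative distance. We take one that can be list recovered in linear time [21]. The details are in Appendix B.

## V. Conclusion

For $d\ge3$, $d\ne4$, we have determined the leading term of the rate of $d$-separable matrices at low density. We have also found the smallest list size that attains it, and shown that decoding in time $O(t)$ does not reduce it.

For $d=4$ the large-alphabet rate is still only known to lie between $2/5$ and $1/2$. Our argument does not exclude the following configuration. Split the positions into three parts, and let $u_i$ vanish on the $i$th part. The four even and the four odd vertices of the cube $\{x+\sum_{i\in I}u_i:I\subseteq[3]\}$ then give the same outcome.

The exact exponent for fixed $w$ not divisible by $s$, and the rate without a restriction on the density, also remain open.

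## Appendix A

Theorems 1 and 3 follow from the next proposition. We prove it in Subsections A–D and deduce the theorems in Subsection E.

**Proposition 2.** *For every $s\ge2$ and $\varepsilon>0$ there is $Q$ such that, for every $\ell\ge1$, some code $\mathcal C\subseteq[Q]^\ell$ with $|\mathcal C|\ge Q^{(1/s-\varepsilon)\ell}$ has the following properties.*

- **(P1)** *Let $a\ne b$ be codewords outside a set $D\subseteq\mathcal C$. If $D\cup\{b\}$ covers $a$ and $D\cup\{a\}$ covers $b$, then $|D|\ge2s$.*
- **(P2)** *There are no sets $D_1,D_2\subseteq\mathcal C$ of size $2s$ with $|D_1\setminus D_2|=2$ such that each covers every word of the other.*
- **(P3)** *If $s\ge3$, then a set of at most $2s$ codewords covers at most two other codewords.*

### A. A generic linear code

Fix integers $s\ge2$, $k\ge1$ and $\Delta>sk$. For a subspace $E\subseteq\mathbb R^\Delta$ and a set $J\subseteq[\Delta]$, let $r_E(J)$ be the dimension of the restriction $E|_J$. Partitions may have empty parts.

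**Lemma 1.** *There is an integer $k\times\Delta$ matrix $G$, with all $k\times k$ minors nonzero, whose real row space $V$ has the following property. For every partition $(J_c)$ of $[\Delta]$ and every subspace $E\subseteq V$ of dimension $\rho$,*
$$\sum_c\bigl(\rho-r_E(J_c)\bigr)\bigl(|J_c|-r_E(J_c)\bigr)\le\rho(k-\rho).\tag{1}$$

*Proof.* Empty parts contribute nothing, so there are finitely many choices of the partition, of $\rho$, and of ranks $0\le r_c\le\min(\rho,|J_c|)$. Fix a choice for which
$$\sigma=\sum_c(\rho-r_c)(|J_c|-r_c)>\rho(k-\rho).$$

Let $F\subseteq\mathbb C^k$ be a subspace of dimension $\rho$, with a $\rho\times k$ basis matrix $B$. The linear map $G\mapsto BG$ is onto $\mathbb C^{\rho\times\Delta}$. The $\rho\times b$ matrices of rank $r$ have codimension $(\rho-r)(b-r)$. Since the parts are disjoint, the matrices $G$ such that $BG$ has rank $r_c$ on $J_c$ for all $c$ form a set of codimension $\sigma$.

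The subspaces $F$ form a variety of dimension $\rho(k-\rho)<\sigma$. Hence the matrices $G$ for which some $F$ gives these ranks lie in a proper subvariety of $\mathbb C^{k\times\Delta}$.

Finitely many proper subvarieties, including those where a minor vanishes, cannot contain all integer matrices. ∎

Fix such a matrix $G$. The vectors of $V$ that vanish on a set $J$ form a space of dimension $\max(k-|J|,0)$. In particular, a nonzero vector of $V$ has fewer than $k$ zeros.

Call a partition $(J_c)$ of $[\Delta]$ *fine* if all its parts have fewer than $\Delta/s$ elements. Write $J_S=\bigcup_{c\in S}J_c$.

- A nonzero vector has *type* $S$ if $|S|=s$ and the vector vanishes outside $J_S$. A vector that has a type is called *typed*.
- A subspace $E$ is *tight* if $\sum_cr_E(J_c)=s\dim E$.

**Lemma 2.** *The following hold for a fine partition.*

*(i) Every subspace $E\subseteq V$ satisfies $\sum_cr_E(J_c)\ge s\dim E$.*

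*(ii) Every tight subspace of $V$ is spanned by typed vectors.*

*(iii) The intersection of two tight subspaces of $V$ is tight.*

*Proof.* We prove (i) and (ii) together by induction on $\rho=\dim E$. The case $\rho=0$ is trivial. Let $\rho\ge1$, put $r_c=r_E(J_c)$, and assume $\sum_cr_c\le s\rho$. We must show that equality holds and that typed vectors span $E$.

*Step 1: there are $s$ dominant parts.* Let $E_c$ consist of the vectors of $E$ that vanish on $J_c$. Put
$$\nu_c=\dim E_c=\rho-r_c,\qquad \beta_c=|J_c|-r_c,\qquad \kappa=\max\{k,\max_c|J_c|\}<\Delta/s .$$
If $|J_c|\le k$, then $\nu_c\le k-|J_c|$. Otherwise $\nu_c=0$. In both cases $0\le\beta_c\le\kappa-\rho$. Moreover,
$$\sum_c\beta_c\ge\Delta-s\rho>s(\kappa-\rho).\tag{2}$$
In particular some $\beta_c$ is positive, so $\kappa>\rho$.

A fine partition has more than $s$ parts. Let $S$ consist of $s$ indices with the smallest values of $\nu_c$, and let $\nu=\max_{c\in S}\nu_c$. We claim that
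$$\sum_{c\in S}\nu_c<\rho.\tag{3}$$
This is clear if $\nu=0$. If $\nu>0$, then (1) and (2) give
$$
\begin{aligned}
\rho(\kappa-\rho)&\ge\sum_c\nu_c\beta_c=\nu\sum_c\beta_c+\sum_c(\nu_c-\nu)\beta_c\\
&>\nu s(\kappa-\rho)+\sum_{c\in S}(\nu_c-\nu)(\kappa-\rho)=(\kappa-\rho)\sum_{c\in S}\nu_c ,
\end{aligned}
$$
which proves (3).

*Step 2: there is a tight hyperplane.* By (3), the spaces $E_c$ with $c\in S$ lie in a common hyperplane $H$ of $E$. Then $r_H(J_c)=r_c-1$ for $c\in S$, and $r_H(J_c)\le r_c$ for the other indices. By induction,
$$s(\rho-1)\le\sum_cr_H(J_c)\le\sum_cr_c-s\le s(\rho-1).$$
Thus $E$ and $H$ are both tight, and
$$H|_{J_c}=E|_{J_c}\qquad\text{for all }c\notin S.\tag{4}$$
By induction again, $H$ has a basis of typed vectors.

*Step 3: there is a typed vector outside $H$.* We have $\sum_{c\notin S}r_c=\sum_{c\in S}\nu_c<\rho$. Hence $E$ contains a vector of type $S$, and so fewer than $k$ coordinates lie outside $J_S$. The same is true for the type $S'$ of any basis vector of $H$. Therefore
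$$|J_{S\cap S'}|>\Delta-2k>(s-2)\Delta/s,$$
and so $|S\cap S'|\ge s-1$. Each basis vector of $H$ is thus nonzero on at most one part $J_c$ with $c\notin S$.

Take $e\in E\setminus H$. By (4), for each $c\notin S$ there is $u_c\in H$ that agrees with $e$ on $J_c$. We may form $u_c$ using only the basis vectors that are nonzero on $J_c$. Then $u_c$ vanishes on all other parts with index outside $S$. The vector $e-\sum_{c\notin S}u_c$ lies in $E\setminus H$ and has type $S$. This completes the induction.

For (iii), let $E,E'$ be subspaces of $V$. Since $(E\cap E')_c=E_c\cap E'_c$ and $(E+E')_c\supseteq E_c+E'_c$, we have
$$r_{E\cap E'}(J_c)+r_{E+E'}(J_c)\le r_E(J_c)+r_{E'}(J_c).$$
If $E$ and $E'$ are tight, the right side sums over $c$ to $s\dim(E\cap E')+s\dim(E+E')$. By (i), both $E\cap E'$ and $E+E'$ are tight. ∎

By (i), applied to a line, a vector of $V$ of type $S$ is nonzero on every part $J_c$ with $c\in S$.

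### B. The inner code

Let $m$ be a large integer. Consider the $m\times k$ matrices $X$ with entries in $[m]$. The entries of $X^\top X$ lie in $[m^3]$, so at least $m^{mk-3k^2}$ of these matrices have the same value of $X^\top X$. Let $\mathcal I$ be the set of the corresponding matrices $x=XG$. They are distinct, their rows lie in $V$, and they all have the same Gram matrix $x^\top x$.

We view $x$ as a word of length $\Delta$ whose symbols are its columns $x_1,\dots,x_\Delta\in\mathbb Z^m$. If $\gamma$ is the largest $\ell_1$-norm of a column of $G$, an alphabet of size $Q_0=(2\gamma m+1)^m$ suffices. Thus
$$|\mathcal I|\ge Q_0^{\,k-o(1)}\qquad(m\to\infty).\tag{5}$$

For $x,y\in\mathcal I$, let $E(x,y)\subseteq V$ be the row space of $x-y$. All its vectors vanish at the positions where $x$ and $y$ agree.

**Lemma 3.** *Let $x,y,z\in\mathcal I$, not necessarily distinct, and put $M=x^\top(x-y)$.*

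*(i) The row space and the column space of $M$ both equal $E(x,y)$.*

*(ii) If $z_i=x_i$ and $z_j=y_j$, then $M_{ij}=0$.*

*(iii) If $E(x,y)\cap E(x,z)=\{0\}$, then $E(x,y)\subseteq E(y,z)$.*

*Proof.* (i) Since $x^\top x=y^\top y$, we also have $M=(y-x)^\top y$. So both spaces are contained in $E(x,y)$. Moreover,
$$M+M^\top=(x-y)^\top(x-y).$$
Hence $Mu=0$ implies $\|(x-y)u\|^2=0$. The rank of $M$ is therefore at least $\dim E(x,y)$.

(ii) We have $M_{ij}=\langle x_i,x_j\rangle-\langle z_i,z_j\rangle$, which is zero because $x^\top x=z^\top z$.

(iii) Taking orthogonal complements, the hypothesis becomes $\ker(x-y)+\ker(x-z)=\mathbb R^\Delta$. Let $u\in\ker(y-z)$, and write $u=u_1+u_2$ with $xu_1=yu_1$ and $xu_2=zu_2$. Using $yu=zu$ and $z^\top z=y^\top y$, we get
$$\langle xu,yu\rangle=\langle yu_1,yu\rangle+\langle zu_2,zu\rangle=\|yu\|^2 .$$
Since $\|xu\|=\|yu\|$, it follows that $xu=yu$. Thus $\ker(y-z)\subseteq\ker(x-y)$, which is the claim. ∎

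### C. The long code

Fix $0<\eta<\min\{\varepsilon/4,1/(4s)\}$ and $\delta>0$. Choose an integer $\Delta\ge1/\eta$ with
$$\frac{2^{2s+4}}{\Delta\eta^2}<\delta,\tag{6}$$
and put $k=\lfloor(1/s-2\eta)\Delta\rfloor$. Let $V$ and $\mathcal I$ be as above.

By [22], for every $\ell$ there is a $\Delta$-regular bipartite multigraph with $\ell$ vertices on each side whose biadjacency matrix has all nontrivial singular values at most $2\sqrt{\Delta}$. Identify the right vertices with $[\ell]$, and number the edges at each left vertex from $1$ to $\Delta$.

For $Y\subseteq[\ell]$ and a left vertex $v$, let $Y^v\subseteq[\Delta]$ be the set of numbers of the edges from $v$ to $Y$. The singular value bound gives
$$\sum_v\bigl(|Y^v|-\Delta|Y|/\ell\bigr)^2\le4\Delta\ell .$$
Hence all but at most $4\ell/(\Delta\eta^2)$ left vertices satisfy
$$\left|\frac{|Y^v|}{\Delta}-\frac{|Y|}{\ell}\right|\le\eta.\tag{7}$$

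Let $\mathcal O\subseteq\mathcal I^\ell$ be an *outer code* with minimum distance at least $\delta\ell$, whose positions are the left vertices. Given a word of $\mathcal O$, place the $i$th symbol of its inner word at $v$ on the $i$th edge at $v$. At each right vertex, collect the $\Delta$ symbols on its edges, in a fixed order, into one symbol.

This gives a code $\mathcal C$ of length $\ell$ and size $|\mathcal O|$ over an alphabet of size $Q=Q_0^\Delta$. For $a\in\mathcal C$, write $a^v\in\mathcal I$ for its inner word at $v$. If $a$ and $c$ agree on $Y$, then $a^v$ and $c^v$ agree on $Y^v$.

For Proposition 2, take $\delta=\eta$ and choose $\mathcal O$ greedily. Then $|\mathcal O|\ge2^{-\ell}|\mathcal I|^{(1-\eta)\ell}$. By (5), for all large $m$ and every $\ell$,
$$\frac1\ell\log_Q|\mathcal C|\ge(1-\eta)\Bigl(\frac1s-3\eta\Bigr)-o(1)\ge\frac1s-4\eta .\tag{8}$$
This is the required size. The next subsection uses only the distance of $\mathcal O$.

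### D. Proof of (P1)–(P3)

Each proof involves at most three codewords, called *targets*. Every target $a$ is covered by a set $D_a$ of at most $2s$ other codewords. Fix a partition $(J_{a,c})_{c\in D_a}$ of $[\ell]$ such that $a$ agrees with $c$ on $J_{a,c}$. Put $J_{a,c}=\varnothing$ for $c\notin D_a$, and write $J_{a,S}=\bigcup_{c\in S}J_{a,c}$.

Call a left vertex *typical* if (7) holds for all the sets $J_{a,S}$. There are at most $3\cdot2^{2s}$ such sets. By (6), fewer than $\delta\ell$ vertices are not typical. Consequently, **any two distinct codewords have different inner words at some typical vertex.**

Apply this to $a$ and $c\in D_a$. Distinct inner words agree in fewer than $k$ positions, so (7) gives
$$|J_{a,c}|<(k/\Delta+\eta)\ell\le(1/s-\eta)\ell .$$
By (7) again, the partition $(J^v_{a,c})_c$ of $[\Delta]$ is fine at every typical vertex $v$. We use the terms *$a$-type* and *$a$-tight* for the notions of Subsection A with respect to this partition. Every $a$-type of a vector of $V$ is a subset of $D_a$.

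Call a set $S$ *heavy for $a$* if, at some typical vertex, $V$ contains a vector of $a$-type $S$. Such a vector has fewer than $k$ zeros, so (7) gives $|J_{a,S}|>(1-1/s)\ell$. Two heavy sets $S,S'$, possibly coming from different vertices, thus satisfy $|J_{a,S\cap S'}|>(s-2)\ell/s$. Since each part has fewer than $\ell/s$ elements,
$$|S\cap S'|\ge s-1\qquad\text{whenever $S$ and $S'$ are heavy for the same target.}\tag{9}$$

**Lemma 4.** *Let $a\neq b$ be targets. Let $D\subseteq\mathcal C\setminus\{a,b\}$ satisfy $|D|\le2s$, $D_a\subseteq D\cup\{b\}$ and $D_b\subseteq D\cup\{a\}$. Then $|D|=2s$. Moreover, at every typical vertex $v$, the space $E=E(a^v,b^v)$ has the following properties.*

*(i) It is both $a$-tight and $b$-tight.*

*(ii) If it contains a vector of $a$-type $S$, then $S\subseteq D$, and it also contains a vector of $b$-type $D\setminus S$.*

*Proof.* Let $e_1,\dots,e_\rho$ be any basis of $E$, written as row vectors. By Lemma 3(i), the matrix $M$ of the pair $a^v,b^v$ can be written as $M=\sum_je_j^\top f_j$, where $f_1,\dots,f_\rho$ is also a basis of $E$. For $c\in D$, Lemma 3(ii) with $z=c^v$ gives
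$$\sum_{j=1}^\rho\bigl(e_j|_{J^v_{a,c}}\bigr)^\top\bigl(f_j|_{J^v_{b,c}}\bigr)=0.\tag{10}$$
By Sylvester's rank inequality, $r_E(J^v_{a,c})+r_E(J^v_{b,c})\le\rho$.

The space $E$ vanishes on $J^v_{a,b}$ and on $J^v_{b,a}$. Applying Lemma 2(i) to both partitions, we obtain
$$2s\rho\le\sum_{c\in D}r_E(J^v_{a,c})+\sum_{c\in D}r_E(J^v_{b,c})\le|D|\rho\le2s\rho .$$
This proves (i). At a typical vertex with $a^v\ne b^v$ we have $\rho>0$, so $|D|=2s$.

For (ii), let $e_1\in E$ have $a$-type $S$. It is nonzero on each part indexed by $S$, so $S\subseteq D_a\setminus\{b\}\subseteq D$. By Lemma 2(ii), we can extend $e_1$ to a basis $e_1,\dots,e_\rho$ of $E$ with $a$-types $S_1=S,S_2,\dots,S_\rho$. For every $c$,
$$r_E(J^v_{a,c})\le|\{j:c\in S_j\}| .$$
Both sides sum over $c$ to $s\rho$, so equality holds for each $c$. The restrictions $e_j|_{J^v_{a,c}}$ with $c\in S_j$ are therefore linearly independent, and the other restrictions are zero.

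Equation (10), for this basis, now shows that $f_1$ vanishes on $J^v_{b,c}$ for every $c\in S$. It also vanishes on $J^v_{b,a}$. Hence $f_1$ has $b$-type $D\setminus S$. ∎

**Proof of (P1).** Suppose that $|D|<2s$. Take the targets $a,b$ with $D_a=D\cup\{b\}$ and $D_b=D\cup\{a\}$. Lemma 4 gives $|D|=2s$, a contradiction. ∎

**Proof of (P2).** Suppose that $D_1=B\cup\{a,a'\}$ and $D_2=B\cup\{b,b'\}$ cover each other, where $B=D_1\cap D_2$ has size $2s-2$. Take the targets $a,b,b'$, with $D_a=D_2$ and $D_b=D_{b'}=D_1$. Lemma 4 applies to three pairs:

- to $a,b$, with $D=B\cup\{a',b'\}$;
- to $a,b'$, with $D=B\cup\{a',b\}$;
- to $b,b'$, with $D=D_1$.

Choose a typical vertex $v$ with $a^v\neq b^v$. By Lemmas 4(i) and 2(ii), the space $E(a^v,b^v)$ contains an $a$-typed vector. Let $S$ be the type of any such vector. By Lemma 4(ii), its complement in $B\cup\{a',b'\}$ is the $b$-type of a vector of the same space. Since $a'\notin D_a$ and $b'\notin D_b$, these two types have the form
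$$U\cup\{b'\}\quad\text{and}\quad(B\setminus U)\cup\{a'\},\qquad U\subseteq B,\ |U|=s-1.\tag{11}$$
Fix one such set $U$.

By (11), every $a$-typed vector of $E(a^v,b^v)$ is nonzero on $J^v_{a,b'}$. The space $E(a^v,b'^v)$ vanishes on this set. So the intersection of the two spaces contains no $a$-typed vector. This intersection is $a$-tight by Lemma 2(iii), and is therefore zero by Lemma 2(ii).

Lemma 3(iii) now gives $E(a^v,b^v)\subseteq E(b^v,b'^v)$. The latter space thus contains a vector of $b$-type $(B\setminus U)\cup\{a'\}$. By Lemma 4(ii) for the pair $b,b'$, the set $U\cup\{a\}$ is heavy for $b'$.

Next choose a typical vertex at which $a$ and $b'$ differ. The argument that gave (11) yields a set $U'\subseteq B$ of size $s-1$ such that $U'\cup\{b\}$ is heavy for $a$ and $(B\setminus U')\cup\{a'\}$ is heavy for $b'$.

Both $U\cup\{b'\}$ and $U'\cup\{b\}$ are heavy for $a$, so (9) forces $U'=U$. But then $U\cup\{a\}$ and $(B\setminus U)\cup\{a'\}$ are disjoint heavy sets for $b'$. This contradicts (9). ∎

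**Proof of (P3).** Suppose that a set $D$ with $|D|\le2s$ covers three other codewords $a_1,a_2,a_3$. Take them as targets, with $D_{a_i}=D$. Lemma 4 applies to each pair, so $|D|=2s$.

Choose a typical vertex $v$ with $a_1^v\ne a_2^v$, and write $E_{ij}=E(a_i^v,a_j^v)$. If $E_{12}\cap E_{13}=\{0\}$, then Lemma 3(iii) gives $E_{12}\cap E_{23}=E_{12}\ne\{0\}$. After exchanging $a_1$ and $a_2$ if necessary, we may therefore assume that $E_{12}\cap E_{13}\neq\{0\}$.

By Lemma 2, this intersection is $a_1$-tight and contains a vector of some $a_1$-type $S$. Lemma 4(ii), applied to the pairs $a_1,a_2$ and $a_1,a_3$, shows that $S'=D\setminus S$ is heavy for both $a_2$ and $a_3$.

Now choose a typical vertex at which $a_2$ and $a_3$ differ. Lemmas 2(ii) and 4 give a set $T\subseteq D$ that is heavy for $a_2$ and such that $D\setminus T$ is heavy for $a_3$. By (9),
$$s=|S'\cap T|+|S'\setminus T|\ge2(s-1).$$
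Hence $s\le2$. This proves (P3) and completes the proof of Proposition 2. ∎

### E. Proof of Theorems 1 and 3

We may assume $\varepsilon<1/s$. Let $Q$ be given by Proposition 2 for $s$ and $\varepsilon/2$, and let $q\ge Q^{2/\varepsilon}$. Put $g=\lfloor\log_Qq\rfloor$. Take the code of length $\ell=gw$, and merge each block of $g$ consecutive symbols into one symbol of $[q]$. The resulting code has length $w$ and size at least
$$(q/Q)^{(1/s-\varepsilon/2)w}\ge q^{(1/s-\varepsilon)w}.$$
Covering after merging implies covering before merging, so (P1)–(P3) still hold.

If $d=2s-1$, then (P1) shows that a set of at most $d$ words covers at most one other word. If $d=2s$, then $s\ge3$, and (P3) shows that such a set covers at most two other words. This proves Theorem 3(ii).

Now let $D_1,D_2$ have size at most $d$ and the same Boolean sum. Each covers the other, so $|D_1\setminus D_2|$ and $|D_2\setminus D_1|$ are at most $2$.

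Suppose that $|D_1\setminus D_2|=2$. By (P1), $|D_2|=2s\ge|D_1|$. Hence $|D_2\setminus D_1|=2$ and $|D_1|=2s$, contrary to (P2). By symmetry, both differences have size at most $1$.

If both have size $1$, then $D=D_1\cap D_2$ has fewer than $2s$ elements, contrary to (P1). This proves Theorem 3(i).

Distinct sets of the same size differ in at least two elements. The matrix is therefore a $(d,L_d)$-LDSM, which proves Theorem 1. ∎

## Appendix B

### A. Proof of Theorem 2

Identify the columns with their supports. They are distinct, because the matrix is a $d$-SM and $n>d$.

Let $1\le k\le w$, and suppose that $n>\binom tk$. Repeatedly delete a column that has a $k$-subset contained in no other remaining column. Each $k$-set causes at most one deletion, so a nonempty family $\mathcal F$ remains. Every subset of size at most $k$ of a member of $\mathcal F$ lies in another member. In particular, there are distinct $A,B\in\mathcal F$ with $|A\cap B|\ge k$.

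(i) Take $k=\lceil w/s\rceil$. Then $|A\setminus B|\le(s-1)k$. Split $A\setminus B$ into at most $s-1$ nonempty pieces of size at most $k$. Each piece lies in a column other than $A$, and this column cannot be $B$. Do the same for $B\setminus A$.

We obtain at most $2s-2\le d-1$ columns, different from $A$ and $B$, whose union contains $A\triangle B$. Extend them to a set $D$ of exactly $d-1$ columns different from $A$ and $B$. Then $D\cup\{A\}$ and $D\cup\{B\}$ have the same Boolean sum, a contradiction.

(ii) Here $d=2s$. Put $u=\lceil w/(d+1)\rceil$ and $k=2u+1$. Since $w\ge3$ and $d\ge4$, we have $k\le w$. Choose disjoint $u$-subsets $K_1,K_2$ of $A\cap B$ and a point $i\in A\setminus B$.

The set $A\setminus K_1$ has at most $2su$ elements. Split it into at most $s$ pieces of size at most $2u$. Each piece, together with $i$, lies in a column different from $A$ and $B$. In the same way, $B\setminus K_2$ is covered by at most $s$ such columns.

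Since $(A\setminus K_1)\cup(B\setminus K_2)=A\cup B$, at most $d$ other columns cover both $A$ and $B$. After extending them to exactly $d$ columns different from $A$ and $B$, we get an outcome that covers $d+2$ columns. This is a contradiction. ∎

### B. Proof of Corollary 1

For the lower bounds in (i) and (iii), apply Theorem 1 with $q=\lfloor t/w\rfloor$ and add $t-qw$ zero rows. The upper bounds come from Theorem 2(i). This gives (iii) directly.

For (i), it gives, for every $0<\varepsilon<1/s$ and all sufficiently small $p$,
$$(1/s-\varepsilon)\,p\log_2\lfloor1/p\rfloor\le R_{\rm LDSM}(d,L;p)\le R_{\rm SM}(d;p)\le h(p/s).$$
It remains to use $h(p)\sim p\log_2(1/p)$ as $p\to0$.

The lower bound in (ii) is Theorem 1. For the upper bound, Theorem 2(i) bounds the size of a $d$-separable code in $[q]^w$ with at least $d+2$ words by
$$\binom{qw}{\lceil w/s\rceil}\le(esq)^{\lceil w/s\rceil}.$$
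Hence $R^{(q)}_{\rm SM}(d)\le(1+\log_q(es))/s$. ∎

### C. Proof of Theorem 4

We use the following result of Hemenway and Wootters [21, Theorem 2 and its instantiation in Section 3.1, arXiv numbering].

> For every $\eta>0$ there is $\delta>0$ such that, for every $\lambda$, there is an infinite family of codes over a fixed alphabet $\Sigma$, with rate at least $1-\eta$ and relative distance at least $\delta$, that has the following property. Given a set of at most $\lambda$ symbols for each position, only $O(1)$ codewords have all their symbols in these sets, and they can be found in time linear in the length.

Choose $\eta<\min\{\varepsilon/8,1/(4s)\}$ and take this $\delta$. Choose $\Delta$ and $k$ as in Appendix A-C, and put $\lambda=d^\Delta$. Then take $m$ large and let $j=\lfloor\log_{|\Sigma|}|\mathcal I|\rfloor$.

Let $\mathcal O$ consist of all $j$-tuples of codewords of a code of length $\ell$ from the family. View them as words over $\Sigma^j$, and embed $\Sigma^j$ in $\mathcal I$. The code $\mathcal O$ has distance at least $\delta\ell$ and size at least $(|\mathcal I|/|\Sigma|)^{(1-\eta)\ell}$. Since $\Sigma$ does not depend on $m$, the bound (8) still holds. So do (P1)–(P3).

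Before merging symbols as in Appendix A-E, append fewer than $g$ constant symbols to make the length divisible by $g$. This preserves (P1)–(P3) and changes the rate by $o(1)$ as $\ell\to\infty$. The conclusions of Theorems 1 and 3 therefore hold for infinitely many $w$.

An outcome of at most $d$ defectives gives at most $d$ candidate symbols at each position, and hence on each edge of the graph. This leaves at most $d^\Delta=\lambda$ candidate inner words at each left vertex. Apply the algorithm of [21] to each of the $j$ layers of $\mathcal O$. Combining the results, we get $O(1)$ words of $\mathcal O$ in time $O(\ell)$, and every covered column comes from one of them. Each of these words can be encoded and compared with the outcome in $O(t)$ operations. ∎
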